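\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Potential for Information Networks:\\
A Short Proof that Edge Dynamics Converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the directed network model of Celis and Mousavifar, an agent pays $c$ for
each edge she builds and earns one unit for each agent she can reach. Their
main theorem says that, when paths of any length count, random improving
additions and deletions of single edges lead almost surely to a network that
admits no such move. We give a short proof, valid for every $c\ge 0$ and every
initial network. It tracks one quantity: the number of agents whom everybody
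reaches, minus the total cost of the edges. The proof also shows that $2n^3$
suitably chosen moves suffice for $n$ agents. A separate one-paragraph argument
treats the bidirected model with positive costs, where uniformly random updates
converge in $O(n^4)$ expected rounds.
\end{abstract}

\section{Introduction}

A user of an online information network decides whom to follow one link at a
time, and every such decision changes what the links of other users are worth.
It is natural to ask whether these revisions ever stop. Celis and
Mousavifar~\cite{CM17} study this question in a model with three parameters:
\begin{enumerate}
\item a cost $c_s$ for initiating a connection,
\item a cost $c_\ell$ for accepting one, and
\item a bound $k$ on the length of a useful path.
\end{enumerate}
Their main result \cite[Theorem~12]{CM17} concerns the directed setting,
$c_\ell=0$ and $k=\infty$. It states that asynchronous random edge updates
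converge. The difficulty is that a new edge can raise the value of one edge
while lowering that of another. Their proof builds a path to a fixed point by
an eight-step procedure on the graph of strongly connected components. It
relies on twelve lemmas and three separate measures of progress.

We give a proof with three steps, three short lemmas and one measure of
progress (Section~\ref{sec:dir}). The idea is to watch the \emph{core}, the set
of agents whom everybody reaches. A profitable deletion removes fewer than
$c_s$ agents from the core. If anyone has a profitable addition, then so does
each member of the core, and hers brings more than $c_s$ agents into the core.
Both moves therefore raise the size of the core minus the total edge cost. When
the core is too small for this argument, deletions alone finish the job. The
proof uses no earlier results.

As in the proof in \cite{CM17}, the limit is a network in which no single
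addition or deletion is profitable. It need not be a Nash equilibrium; see
Section~\ref{sec:stab}. For completeness, Section~\ref{sec:bidir} reproves the
other convergence result of \cite{CM17}, for $c_s,c_\ell>0$, and improves its
bound on the expected time under uniform updates from $O(n^6)$ to $O(n^4)$.

\section{The Model \& Key Definitions}

\subsection{Preliminaries and Notation}

We describe the directed setting here and write $c=c_s\ge0$. A \emph{network}
$G$ is a loopless directed graph with edge set $E(G)$ on a fixed set $V$ of $n$
agents. The edge $uv$ belongs to $u$. Let $R_G(u)$ be the set of agents that
$u$ reaches by directed paths, and let $d^+_G(u)$ be her out-degree. Her
utility is
\[ U_G(u)=|R_G(u)|-c\cdot d^+_G(u). \]
We count $u$ as a member of $R_G(u)$, which only shifts utilities by a
constant.

\subsection{Dynamics}

\begin{defn}[Addable and Removable Edges]
An absent edge is \emph{addable} if adding it strictly raises the utility of
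its owner. A present edge is \emph{removable} if deleting it strictly raises
the utility of its owner. Either change is called a \emph{move}.
\end{defn}

Since $R_{G+uv}(u)=R_G(u)\cup R_G(v)$, we have
\begin{align}
uv \text{ is addable} &\iff |R_G(v)\setminus R_G(u)|>c, \label{eq:add}\\
uv\in E(G) \text{ is removable} &\iff |R_G(u)\setminus R_{G-uv}(u)|<c.
\label{eq:rem}
\end{align}
The inequality in \eqref{eq:add} already forces $u\ne v$ and $uv\notin E(G)$.

\begin{defn}[Edge Dynamics]
Every round draws one potential edge, independently of the past, from a fixed
distribution of full support (for instance, the uniform one). If that edge is
addable or removable, the corresponding move is made. Otherwise nothing
changes.
\end{defn}

\subsection{Stability}\label{sec:stab}

\begin{defn}[Stability]
A network is \emph{stable} if it has neither an addable nor a removable edge.
\end{defn}

These are the fixed points of the dynamics, and they are the networks at which
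the proof in \cite{CM17} terminates. That paper introduces stability as Nash
equilibrium and asserts that the two notions agree
\cite[Definition~5 and Proposition~6]{CM17}. They do agree when $c<1$, and in
the bidirected setting. For $1\le c\le n-3$, however, some fixed points are not
Nash equilibria, so the theorem would be false if read as convergence to a Nash
equilibrium. The appendix proves these facts. The convergence proofs do not use
them.

\section{Convergence of Dynamics}

\subsection{The Directed Setting ($c_\ell=0$)}\label{sec:dir}

\begin{defn}[Core and Potential]
The \emph{core} and the \emph{potential} of a network $G$ are
\[ K(G)=\bigcap_{v\in V}R_G(v)
\qquad\text{and}\qquad
\Phi(G)=|K(G)|-c\,|E(G)|. \]
\end{defn}

\begin{thm}\label{thm:main}
Let $c_\ell=0$, $k=\infty$ and $c\ge0$. From every initial network, the edge
dynamics reach a stable network with probability one.
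\end{thm}

\begin{proof}
Starting from an arbitrary network, make moves as follows.
\begin{enumerate}
\item Add addable edges, one by one, until none is left.
\item While the core has more than $c$ agents and some edge is removable,
delete one removable edge, and then add edges supplied by Lemma~\ref{lem:add}
until no edge is addable.
\item Delete removable edges, one by one, until none is left.
\end{enumerate}
A deletion in step~2 shrinks the core by fewer than $c$ agents
(Lemma~\ref{lem:del}). Hence it raises $\Phi$ and leaves the core nonempty, as
Lemma~\ref{lem:add} requires. An addition in step~2 enlarges the core by more
than $c$ agents, so it raises $\Phi$ as well. There are finitely many networks,
so step~2 ends.

At that point no edge is addable. Either no edge is removable, and the network
is already stable, or the core has at most $c$ agents, and step~3 produces a
stable network (Lemma~\ref{lem:small}).

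Thus, for some $M$, every network can be made stable in at most $M$ moves. If
$p>0$ is the least probability with which an edge is drawn, then any block of
$M$ rounds ends in a stable network with probability at least $p^M$, whatever
happened before. The probability of not being stable after $tM$ rounds is
therefore at most $(1-p^M)^t$, which tends to $0$.
\end{proof}

\begin{lem}\label{lem:del}
If $uv$ is removable in $G$, there is a set $L$ with $|L|<c$ such that
$R_G(x)\setminus R_{G-uv}(x)\subseteq L$ for every agent $x$. In particular,
$K(G)\setminus K(G-uv)\subseteq L$.
\end{lem}

\begin{proof}
Take $L=R_G(u)\setminus R_{G-uv}(u)$, so that $|L|<c$ by \eqref{eq:rem}.
Suppose that $x$ reaches $y$ in $G$ but not in $G-uv$. A simple path from $x$
to $y$ must use $uv$, so $u$ reaches $y$ in $G$, and $x$ reaches $u$ in $G-uv$.
The latter means that $u$ cannot reach $y$ in $G-uv$. Hence $y\in L$.
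\end{proof}

\begin{lem}\label{lem:add}
If $K(G)\neq\emptyset$ and $G$ has an addable edge, then $G$ has an addable
edge whose addition enlarges the core by more than $c$ agents.
\end{lem}

\begin{proof}
Let $uv$ be addable, let $r\in K(G)$, and put $A=R_G(v)\setminus R_G(r)$. Since
$u$ reaches $r$, we have $A\supseteq R_G(v)\setminus R_G(u)$. By
\eqref{eq:add}, $|A|>c$ and $rv$ is addable. The set $A$ is disjoint from
$K(G)\subseteq R_G(r)$, and in $G+rv$ everybody reaches all of $A$ through $r$.
\end{proof}

\begin{lem}\label{lem:small}
Suppose that $G$ has no addable edge and $|K(G)|\le c$. If $H$ is obtained from
$G$ by deleting removable edges one by one until none is left, then $H$ is
stable.
\end{lem}

\begin{proof}
If $c\le1$, the set $L$ of Lemma~\ref{lem:del} is empty at every deletion.
Reachability never changes, so by \eqref{eq:add} no edge becomes addable.

Let $c>1$. The edgeless network is stable, so it is enough to show that $H$ has
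no edge. Suppose otherwise. Among the agents with an outgoing edge in $H$,
choose $u$ so that $C=R_H(u)$ is smallest. Her edges are not removable, so
$|C\setminus\{u\}|\ge c$. Each $x\in C\setminus\{u\}$ has an incoming edge in
$H$. She also has an outgoing edge, because otherwise the incoming edge would
lead only to $x$ and would be removable. Since $R_H(x)\subseteq C$, minimality
gives $R_H(x)=C$.

Thus all members of $C$ reach one another in $H$, and so in $G$. An agent $w$
who did not reach $u$ in $G$ would reach no member of $C$, and $wu$ would be
addable in $G$ because $|C|>c$. So everybody reaches $u$ in $G$. Then
$C\subseteq K(G)$, contradicting $|K(G)|\le c$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The same potential, with
$c$ rounded, bounds the length of the sequence of moves.

\begin{cor}\label{cor:short}
In the setting of Theorem~\ref{thm:main}, every network can be made stable by
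at most $2n^3$ moves.
\end{cor}

\begin{proof}
Steps 1 and 3 use at most $n(n-1)$ moves each. Step~2 makes a move only if
$c<n$, in which case $c'=\lfloor c\rfloor+\frac12<n$. Core sizes are integers,
so each of its moves raises $|K(G)|-c'|E(G)|$ by at least $\frac12$. This
quantity lies between $-n^2(n-1)$ and $n$, so step~2 uses at most
$2n^3-2n(n-1)$ moves.
\end{proof}

\subsection{The Bidirected Setting ($c_s,c_\ell>0$)}\label{sec:bidir}

Here an arc from $u$ to $v$ can be used only if a \emph{pair} of edges is
present: a speaking edge $s_{uv}$, for which $u$ pays $c_s$, and a listening
edge $\ell_{vu}$, for which $v$ pays $c_\ell$. An agent earns one unit for each
agent she reaches, and one for each agent who reaches her, along at most $k$
usable arcs. There are $N=2n(n-1)$ potential edges. Moves, dynamics and
stability are defined as before.

\begin{thm}\label{thm:bi}
Let $c_s,c_\ell>0$, let $k$ be arbitrary, and let edges be drawn uniformly.
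From every initial network, the expected number of rounds until the network is
stable is at most $6n^2(n-1)^2$.
\end{thm}

\begin{proof}
Give a pair weight $0$, $2$ or $3$ when it has zero, one or two edges present,
and let $W\le 3N/2$ be the total weight. An edge without its partner has a cost
and no benefit. Hence an empty pair admits no move, and the edge of a half-full
pair is removable. In one round, the weight of a half-full pair thus changes by
at most $(-2+1)/N$ in expectation. A full pair either admits no move or also
has expected change at most $-1/N$. So $W$ drops by at least $1/N$ in
expectation whenever the network is not stable. As $W\ge0$, the time $T$ to
stability satisfies $\mathbb{E}[\min(T,t)]/N\le 3N/2$ for every $t$. Letting
$t\to\infty$ gives the bound.
\end{proof}

\section{Discussion \& Future Work}

The potential $\Phi$ need not increase when an agent outside the core adds an
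edge. Some restriction on the moves is unavoidable, because moves can cycle.
Take $c=3.5$ and seven agents $a,b,p,q,x,y,z$ with edges $ya$, $ax$, $yz$,
$bp$, $pq$ and $qz$. Then $a$ can add $ab$ (gaining four agents), $x$ can add
$xy$ (gaining six), $a$ can delete $ab$ (losing three), and $x$ can delete $xy$
(losing three). This restores the initial network, so no function increases
under all moves.

Corollary~\ref{cor:short} provides one short path to stability, but the random
dynamics need not follow it. We do not settle the conjecture of \cite{CM17}
that convergence in the directed setting is fast. Nor do we treat the directed
setting with finite $k$, which is also left open there. Our lemmas use the
transitivity of reachability, and this fails when path lengths are bounded.

\section{Other Related Work}

The closest work is that of Celis and Mousavifar~\cite{CM17}, whose argument
also appears in the earlier version~\cite{CM15}. Like them, we reduce
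convergence to the existence of one sequence of moves from each network. This
is the standard notion of weak acyclicity; see Young~\cite{Young}. The case
$c>1$ of Lemma~\ref{lem:small} combines two of their observations: a nontrivial
sink component is large once no edge is removable, and a large component
attracts edges \cite[Lemmas~29 and~31]{CM17}. The set $L$ occurs in the proof
of their Lemma~32, and the facts about unpartnered edges used for
Theorem~\ref{thm:bi} are their Lemmas~16 and~17. The ingredient we add in the
directed setting is the potential $\Phi$, which replaces the merging and
bookkeeping of components.

Potential functions for games were developed by Monderer and
Shapley~\cite{MS}. In a bounded-degree formation game, Laoutaris, Rajaraman,
Sundaram and Teng~\cite{LRST} track the least number of nodes that any agent
reaches, in order to show that best responses lead to strong connectivity. This
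number equals $|K(G)|$ whenever the core is nonempty.

The directed game itself is the one-way flow model of Bala and
Goyal~\cite{BG}, whose simultaneous best-response dynamics end in a cycle or in
the empty network. Derks, Kuipers, Tennekes and Thuijsman~\cite{DKTT} prove,
for a more general class of payoffs, that a process of single-link updates
converges almost surely to a Nash network. Their agents may also
\emph{replace} one link by another in a single turn. The edge dynamics have no
such move, and Proposition~\ref{prop:nash}(a) shows that the two processes can
have different limits.

\appendix
\section{Stable Networks \& Nash Equilibria}

A network is a \emph{Nash equilibrium} if no agent can gain by changing her set
of edges in any way. Every Nash equilibrium is stable. The next proposition
concerns the converse.

\begin{prop}\label{prop:nash}
\leavevmode
\begin{enumerate}
\item[(a)] In the directed setting with $k=\infty$ and $1\le c\le n-3$, some
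stable network is not a Nash equilibrium.
\item[(b)] In the directed setting with $k=\infty$ and $0\le c<1$, every stable
network is a Nash equilibrium.
\item[(c)] In the bidirected setting with $c_s,c_\ell>0$, every stable network
is a Nash equilibrium.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take a directed cycle on $n-2$ agents, and give each of the other two
agents, $x$ and $y$, one edge into the cycle. Any deletion loses its owner at
least $n-3\ge c$ agents, and any addition gains her at most $1\le c$. So the
network is stable. Yet $x$ gains one agent at no cost by replacing her edge
with $xy$.

(b) By \eqref{eq:add}, a stable network $G$ is strongly connected. An agent $u$
can therefore gain only if $c>0$ and she uses fewer edges. Let $v_1,\dots,v_d$
be her out-neighbors, and let $G'$ be $G$ with the agent $u$ deleted. In $G'$
no $v_i$ reaches another $v_j$, since $uv_j$ would then be removable. Every
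agent of $G'$ is reached in $G'$ from some $v_i$, and hence reaches at most one
of $v_1,\dots,v_d$ there. With $d'<d$ edges, $u$ thus misses at least $d-d'$
agents and saves only $c(d-d')$.

(c) A stable network has no half-full pair. Any new edge of an agent $u$ would
lack its partner, so we need only consider deletions. Deleting $s_{uv}$ alone
loses her the agents she reaches only by paths (simple, of length at most $k$)
that begin with the arc from $u$ to $v$. By stability there are at least $c_s$
of them, and these sets are disjoint for different $v$. Deleting $j$ speaking
edges therefore lowers the number of agents she reaches by at least $jc_s$.
Symmetrically, deleting $j'$ listening edges lowers the number of agents who
reach her by at least $j'c_\ell$. So no deviation is profitable.
\end{proof}

\end{document}
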